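# Limits of Search Space Design for Bayesian Optimization from Translated, Partially Explored Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning can steer the search space of Bayesian optimization toward an optimum of unknown location. Nguyen et al. give a regret bound for such a method in terms of an unquantified waiting time, and test it on source tasks that are translates of the target. We determine how short this wait can be in a Gaussian model of that benchmark. All tasks are translates of one unit-variance Gaussian process sample (squared exponential or Matérn) plus a localized peak, observed with Gaussian noise of variance $\sigma^2$. The source offsets are known, and the target offset is uniform in a cube of volume $V\to\infty$. Suppose that the source search boxes contain their own peaks, are not too elongated, and cover a volume $v=V^{\alpha+o(1)}$ after alignment, with $0<\alpha<1$. Then locating the target peak takes asymptotically
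$$T^*=\frac{2V\ln v}{v\ln(1+\sigma^{-2})}$$
target evaluations. We also find the optimal success probability at every fixed fraction of this budget. At such budgets a scattered search space can be polynomially smaller than the cube and still contain the peak with probability near one, whereas a box cannot. Finally, if $n=V^{\alpha+o(1)}$ source evaluations may be placed adaptively anywhere, the optimal target budget at polynomially small failure probability is $\Theta(V\ln V/n)$.

**Keywords:** Bayesian optimization · Transfer learning · Search space design · Lower bounds

## 1 Introduction

Bayesian optimization (BO) looks for the maximum of an expensive function inside a search space supplied by the user. When no good search space is known, one can grow it during the run [4–6] or infer it from earlier tasks [2, 3]. Nguyen et al. [1] do both. They move a box toward the optima of similar source tasks while expanding it slowly.

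Their regret bound charges for the first $T_0$ rounds, during which the box may miss the optimum. They argue empirically that transfer reduces $T_0$, but give no rate. Their box is centered among the source optima and its sides grow like $\ln t$. So, for fixed source optima and a fixed initial box, $T_0$ is exponential in the distance to the target optimum. This leaves two questions: (1) **how small can the waiting time be** for any method, and (2) **what is lost by using a box?**

The synthetic benchmarks of [1] suggest a model for both. Their source tasks are randomly translated copies of the target, and in their second scenario the source search spaces miss the target optimum. Such sources still carry information. Each is a map of a small part of the target landscape, and a learner who recognizes that part can read off where the optimum is.

In this paper, we keep the translations and draw the landscape from a Gaussian process with an added peak. Under the assumptions of Section 4, we prove the following.

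- The optimal waiting time is asymptotically $T^*$, including the constant. It depends on the sources only through the volume $v$ that they cover, and it does not depend on the kernel's smoothness or lengthscale.
- After $\lambda T^*$ evaluations, with $0<\lambda<1$, a search space of volume $Vv^{-\lambda}$ can contain the peak with probability near one, and this exponent is optimal. A box with the same guarantee needs volume about $(1-\lambda)V$.
- At polynomially small failure probability, no adaptive placement of the source evaluations beats a grid by more than a constant factor.

## 2 Related works

Search spaces are learned from earlier tasks in [2, 3] and expanded without transfer in [4–6]. Lin et al. [7] give regret upper bounds when source and target differ by an additive function. Fauvel et al. [8] bound regret in a learned search space up to a bias term. Among lower bounds, Wüthrich et al. [9] treat large domains without source data, and Scarlett [10] compares two nearby translates of a fully revealed sample path. Here the translation is large and only a vanishing fraction of the path is revealed.

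The closest results concern pattern matching. Yao [11] showed that finding a typical pattern of length $v$ in a random text of length $V\gg v$ takes order $(V/v)\log v$ probes. Extensions cover higher dimensions [12] and approximate matches [13]. The order of $T^*$, and the scheme of filtering and then verifying, come from this literature. Those lower bounds concern independent letters and algorithms that never err. For algorithms that may err, Montanaro [14] gives a lower bound of order $V/v$ up to logarithms. Andoni et al. [15] recover a noisy cyclic shift of an entire sequence in sublinear time. To our knowledge, the sharp constant, the trade-off with output volume, and the bound for adaptive source designs are new.

Our lower bound adapts Cuff's high-probability version of Wyner's soft-covering lemma [16]. As in [17], the failure probability is small enough for a union bound over an observer's choices. We handle dependence by the coloring argument of Janson [18].

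## 3 Preliminaries

The dimension $d$, the kernel $k$ and the noise variance $\sigma^2>0$ are fixed. Distances $|x|$ in $\mathbb R^d$ use the maximum norm, and boxes are axis-parallel. We write $\varphi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$, and
$$C=\tfrac12\ln(1+\sigma^{-2}).$$

We assume that $k(x)=\int q(u)q(u+x)\,du$ for a real function $q$ with $\|q\|_2=1$, and that for some constant $A$,
$$\int_{|u|>t}q(u)^2\,du\le Ae^{-t/A},\qquad 1-k(x)\le A|x|^{1/A}.\tag{1}$$
This holds for squared exponential kernels, where $q$ is Gaussian, and for all Matérn kernels, where $q$ is a Bessel potential kernel.

By Cauchy–Schwarz, $k$ is Hölder continuous and decays exponentially. Also
$$\kappa:=\inf_{|x|\ge1/2}(1-k(x))>0,$$
because $k(x)=1$ with $x\neq0$ would make $q$ periodic.

## 4 Problem Setting

Let $F=z+m$, where $z\sim\mathcal{GP}(0,k)$. The *peak* $m$ is a deterministic continuous function that vanishes outside $[-\frac12,\frac12]^d$. It may depend on $V$, and it may be zero. The source tasks and the target are
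$$f^{(j)}(x)=F(x-s_j),\quad j=1,\dots,K,\qquad f(x)=F(x-s).$$
The offsets $s_j$ are known, so a source evaluation is an evaluation of $F$. The offset $s$ is independent of $z$ and uniform on the centered cube $S$ of volume $V$. When the peak is tall, locating $s$ amounts to locating the optimum (Section 6).

A *procedure* makes $n$ source evaluations, then makes $T$ target evaluations anywhere in $\mathbb R^d$, and returns a search space $\hat{\mathcal X}$. Both phases may be adaptive and randomized. Every evaluation has independent $\mathcal N(0,\sigma^2)$ noise. The procedure *succeeds* if $s\in\hat{\mathcal X}$. Our lower bounds allow it to know every parameter of the model.

Source $j$ has a search box $\mathcal X^{(j)}$ containing $s_j$. Define the *footprint* and its volume by
$$\Omega=\bigcup_{j\le K}(\mathcal X^{(j)}-s_j),\qquad v=\operatorname{vol}\Omega .$$
Let $\ell$ be the longest side of any source box, so that $\Omega\subset[-\ell,\ell]^d$.

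**Assumption 1.** As $V\to\infty$, both $v$ and $\ell^d$ equal $V^{\alpha+o(1)}$ for a fixed $\alpha\in(0,1)$. All evaluations of $F$ in the source phase lie in $\Omega$, and $n\le V^{O(1)}$.

The number $K$ is unrestricted. We put
$$T^*=\frac{V\ln v}{Cv},\qquad r=(\ln v)^2.$$

Let $\Omega^{+t}$ be the set of points within distance $t$ of $\Omega$. A union of boxes containing the origin meets each axis-parallel line in an interval. Thickening one coordinate at a time therefore gives
$$\operatorname{vol}(\Omega^{+t}\setminus\Omega)\le 2dt(2\ell+2t)^{d-1}.\tag{2}$$

## 5 Designing search spaces from translated tasks

Algorithm 1 scatters target evaluations sparsely, scores every candidate offset against the source data, and optionally verifies the survivors. It uses the grid
$$\Omega_h=\{a\in\Omega\cap h\mathbb Z^d:|a|>1\}.$$

> **Algorithm 1.** Input: a box $S'$, a threshold $\Lambda$, and constants $\varepsilon\in(0,1)$, $h\in(0,\frac12]$, $n_0\in\mathbb N$.
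>
> 1. Evaluate $F$ $n_0$ times at each $a\in\Omega_h$. Call the average $\hat z(a)$.
> 2. Put $g=(1+\varepsilon)(\ln\Lambda)/C$. Select each point of $h\mathbb Z^d$ within distance $\ell$ of $S'$ independently with probability $g/|\Omega_h|$.
> 3. Discard every selected point that has another selected point within distance $2r$. Evaluate $f$ once at each remaining point $x$, obtaining $y_x$.
> 4. List the candidates $c\in S'\cap h\mathbb Z^d$ whose score (3) is at least $\Lambda$.
> 5. Either return the union of the unit cubes centered at the listed candidates, or test each of them by (4) and return the unit cube centered at an accepted one.

### 5.1 Matching Strategy

Let $J(c)$ be the set of evaluated points in $c+\Omega_h$. The score of $c$ is
$$W(c)=\prod_{x\in J(c)}\frac{\varphi_{\sigma^2}(y_x-\hat z(x-c))}{\varphi_{1+\sigma^2}(y_x)}.\tag{3}$$
One target evaluation contributes to the scores of candidates filling a volume of about $v$. This is the source of the saving.

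### 5.2 Verifying Strategy

Fix $a_1,\dots,a_N\in\Omega_h$ at mutual distances at least $1$. To test $c$, observe $f$ at each $c+a_i$, obtaining $y_i$. Accept $c$ if
$$\frac1N\sum_{i\le N}(y_i-\hat z(a_i))^2\le\sigma^2+\kappa.\tag{4}$$
Algorithm 1 uses $N=\lceil r\rceil$.

### 5.3 Optimality Analysis

Let $P_0$ denote the *unrelated* model, in which the target is an independent $\mathcal{GP}(0,k)$ sample.

**Theorem 1 (lower bound).** *Assume (1) and Assumption 1. Fix $\lambda>0$ and let $T=\lfloor\lambda T^*\rfloor$. The following hold uniformly over procedures.*

*(i) If $\operatorname{vol}\hat{\mathcal X}\le w$, where $1\le w=V^{1-\beta+o(1)}$ for a fixed $\beta\in(0,1]$, then*
$$P(s\in\hat{\mathcal X})\le\min\{1,\ \lambda\max(1,\alpha/\beta)\}+o(1).$$

*(ii) If $\hat{\mathcal X}$ is a box of volume at most $w$, where $1\le w\le V$, then*
$$P(s\in\hat{\mathcal X})\le\min\{1,\ \lambda+w/V\}+o(1).$$

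*(iii) The laws of the data under $P$ and $P_0$ are within $\lambda+o(1)$ in total variation.*

*(iv) The probability that some target evaluation lies within distance $\frac12$ of $s$ is at most $\lambda+o(1)$.*

**Theorem 2 (matching procedure).** *Under the same assumptions, bounds (i) and (ii) are sharp. For each of them and each $\eta>0$, some procedure with $O(v)$ source evaluations and at most $T$ target evaluations comes within $\eta+o(1)$ of the bound. The constant in $O(v)$ may depend on $\eta$.*

The theorems describe two phases. While $\lambda<1$, the smallest reliable search space has volume about $Vv^{-\lambda}$. At $\lambda=1$ it has volume about $V/v$, few enough candidates remain to be verified cheaply, and it collapses to a unit cube. This is why $T^*$ contains $\ln v$ rather than the entropy $\ln V$ of the offset.

A box cannot record this intermediate progress. For example, take $v=\sqrt V$ and $\lambda=\frac12$. A scattered set of volume $V^{3/4}$ then succeeds with probability near one. Every box of volume $V/4$ fails with probability at least $\frac14-o(1)$.

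The next theorem removes the restriction to source boxes.

**Theorem 3 (arbitrary source designs).** *Assume (1), and allow the $n$ source evaluations to be placed adaptively anywhere in $\mathbb R^d$. If a procedure with $T\le V/4$ and $\operatorname{vol}\hat{\mathcal X}\le V/4$ succeeds with probability at least $1-\delta$, then*
$$nT\ \ge\ \frac{\sigma^4V}{4\|k\|_2^2}\,\ln\frac1{7\delta}.\tag{5}$$
*Conversely, let $n=V^{\alpha+o(1)}$ with $0<\alpha<1$, and let $\delta\ge V^{-O(1)}$. Then some procedure with $T=O((V/n)\ln(V/\delta))$ returns a unit cube that contains $s$ with probability at least $1-\delta$.*

For such $n$ and $\delta=V^{-a}$ with $a>0$ fixed, the optimal target budget is thus $\Theta(V\ln V/n)$. At this confidence, discarding three quarters of the cube costs the same order as finding the peak.

**Full proofs are given in Appendices A–D.**

## 6 Consequences for unbounded BO

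**Corollary 1.** *Assume (1) and Assumption 1, and let $H=\max m$ satisfy $H/\sqrt{\ln V}\to\infty$. Let $x^*$ maximize $f$ on $2S$, and consider procedures that evaluate $f$ in $2S$.*

*(a) A box of volume $o(V)$ chosen after $\lfloor\lambda T^*\rfloor$ evaluations contains $x^*$ with probability at most $\lambda+o(1)$.*

*(b) After $\lfloor T^*\rfloor$ evaluations, a cube of side $2$ can contain $x^*$ with probability arbitrarily close to one.*

*(c) For $T\ge T^*$, the expected cumulative regret is at least $(\frac12-o(1))HT^*$.*

*Proof.* By (1), Dudley's bound and the Borell–TIS inequality [21], the supremum of $|z|$ over a unit cube has a sub-Gaussian tail. A union bound gives $\sup_{3S}|z|=O(\sqrt{\ln V})$ with probability $1-o(1)$. On this event $|x^*-s|\le\frac12$, so (a) and (b) follow from Theorems 1(ii) and 2 by enlarging the box by $\frac12$.

On the same event, each evaluation farther than $\frac12$ from $s$ has regret at least $(1-o(1))H$. By Theorem 1(iv) and a Riemann sum, the expected number of such rounds is at least $(1-o(1))T^*\int_0^1(1-\lambda)\,d\lambda$. ∎

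In this model, the exponential waiting time of [1] can therefore be reduced to $T^*$, and no further for boxes of volume $o(V)$. By Theorem 1(iii), no similarity score can even detect that the tasks are related using $o(T^*)$ evaluations. Extra sources also have limited value. Since $v\le(2\ell)^d$, any number of source cubes of side $\ell$ improves on one such cube by a factor of at most $2^d+o(1)$.

The results are for fixed dimension and for landscapes with no global trend. We do not model the output rescaling used in [1]. For arbitrary source designs at constant failure probability, the two bounds of Theorem 3 differ by a factor of order $\ln V$, and we do not close that gap.

## Appendix A: Adaptive Gaussian experiments

Consider $N$ adaptive noisy evaluations of a Gaussian process on any index set. Condition on the procedure's random seed and subtract the mean function. By the chain rule, the observation vector $y$ has density $\varphi_\Sigma(y)$. Here $\Sigma$ is the covariance matrix at the points chosen along $y$, plus $\sigma^2I$.

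**Lemma 1.** *(a) We have $E[y^\top\Sigma^{-1}y]=N$. If $\phi$ lists the values at the chosen points of a deterministic complex function bounded by $1$, then $E|\phi^\top\Sigma^{-1}y|^2\le N/\sigma^2$.*

*(b) Suppose two processes have the same mean, and their covariances differ uniformly by at most $\rho\sigma^2/N$, where $\rho\le\frac12$. Then the KL divergence between the laws of the data is at most $2N\rho$.*

*Proof.* (a) Write $\Sigma=GG^\top$ with $G$ lower triangular. The coordinates of $G^{-1}y$ are the standardized prediction errors, so each is $\mathcal N(0,1)$ given the past. The $t$-th coordinate of $G^{-1}\phi$ is determined before $y_t$ is observed. Hence $\phi^\top\Sigma^{-1}y$ is a sum of martingale differences, with second moment $E\|G^{-1}\phi\|^2\le N/\sigma^2$.

(b) For every design, $(1-\rho)\Sigma\preceq\Sigma'\preceq(1+\rho)\Sigma$. Therefore
$$\ln\frac{\varphi_\Sigma(y)}{\varphi_{\Sigma'}(y)}\le \frac{N\rho}2+\rho\,y^\top\Sigma^{-1}y.$$
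Take expectations and use (a). ∎

Let $\tilde k$ be the kernel obtained by restricting $q$ to $\{|u|\le r/2\}$ and renormalizing. Then $\tilde k(0)=1$, and $\tilde k(x)=0$ for $|x|>r$. By (1), $\sup|k-\tilde k|$ is smaller than every power of $1/V$.

Apply Lemma 1(b) on the index set $\{\text{source},\text{target}\}\times\mathbb R^d$, together with Pinsker's inequality. For $V^{O(1)}$ evaluations, replacing $k$ by $\tilde k$ changes the law of the data by $o(1)$ in total variation, uniformly in $s$.

## Appendix B: Proof of Theorem 1

Fix $\varepsilon\in(0,1)$ and $\theta\in(0,\alpha)$. Put
$$\Lambda=V^\theta,\qquad\gamma=\min\Big\{\frac{\alpha}{2d},\frac{\alpha-\theta}2\Big\},\qquad b=V^{\alpha-\gamma},\qquad M=\Big\lceil\frac{r(2\ell)^d}{v}\Big\rceil=V^{o(1)}.$$
Note that $Tb/V\to0$. The main step is to show that the procedure cannot aim at the translated footprint until the likelihood ratio of the true offset exceeds $\Lambda$.

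### B.1 Reduction and likelihood ratios

Let $[x]$ be $x$ rounded down to the lattice $e^{-r}\mathbb Z^d$, and let $\tilde z\sim\mathcal{GP}(0,\tilde k)$. Make three replacements:

- replace $z(a)$ by $\tilde z([a])$ in the sources;
- replace $z(x-s)$ by $\tilde z([x]-[s])$ in the target;
- under $P_0$, let the target be an independent copy of $\tilde z$, read at $[x]$.

The means are unchanged. Since $k$ is Hölder, the covariances change by less than every power of $1/V$. By Lemma 1(b), it suffices to prove the theorem in this model.

Let $Z$ be the restriction of $\tilde z$ to the lattice points of $\Omega^{+1}$. The source data are a function of $Z$, the source noise and the seed. These three have the same law under $P_0$ and under each conditional law $P_s=P(\cdot\mid s)$. We include them in the history at time $0$.

Given $s$, classify a target point $x$ according to $a=[x]-[s]$:

- $x$ is *inner* if $a\in\Omega^{+1}$ and $|a|>1$;
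- $x$ is *outer* if $a\notin\Omega^{+2r}$;
- otherwise $x$ is a *border* point.

Every point within $\frac12$ of $s$ is a border point. By (2), for each $x$ and large $V$,
$$\operatorname{vol}\{s:x\text{ is inner}\}\le v+b,\qquad\operatorname{vol}\{s:x\text{ is border}\}\le b.\tag{6}$$

For a list $\mathcal D=((x_i,y_i))_i$, let $J$ index its inner points, and let $\Sigma_J=(\tilde k([x_i]-[x_j]))_{i,j\in J}+\sigma^2I$. Define
$$L(\mathcal D,s)=\frac{\prod_{i\in J}\varphi_{\sigma^2}\big(y_i-\tilde z([x_i]-[s])\big)}{\varphi_{\Sigma_J}(y_J)}.$$
For a fixed design, the outer observations are independent of $Z$ and of the inner observations. They have the same law under $P_s$ and $P_0$. Hence, on histories without border points, $L$ is the likelihood ratio of $P_s$ to $P_0$.

For a further inner point $x$, let $\mathcal N(\mu,\tau^2)$ be the $P_0$-predictive law of its observation given $y_J$. We have $\sigma^2\le\tau^2\le1+\sigma^2$. Under $P_s$ given $Z$, that observation has law $\mathcal N(\tilde z(a),\sigma^2)$. The KL divergence of this law from the predictive law is
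$$\Delta(\mathcal D,x,s)=\frac12\ln\frac{\tau^2}{\sigma^2}+\frac{\sigma^2+(\tilde z(a)-\mu)^2}{2\tau^2}-\frac12 .$$
Set $\Delta=0$ if $x$ is not inner.

Now fix $\mathcal D,x,s$ and average over $Z$. By Bayes' rule, $L$ is the density, relative to the prior, of the posterior of $Z$ given $y_J$. Under this posterior, $\tilde z(a)\sim\mathcal N(\mu,\tau^2-\sigma^2)$. Therefore
$$E_Z L=1,\qquad E_Z[L\Delta]\le C\,\mathbf 1\{x\text{ is inner}\}.\tag{7}$$

### B.2 A uniform soft-covering bound

Partition $S$ into congruent cubes, called *windows*, of side between $\ell$ and $2\ell$. A point is *near* a window if it lies within distance $2\ell$ of it. Each point is near at most $6^d$ windows. It is outer for every $s$ in the remaining windows.

Consider the three pairs of functions of $s$
$$(\psi,\bar\psi)=(1,1),\qquad(\Delta,\ C\,\mathbf 1\{x\text{ inner}\}),\qquad(\mathbf 1\{x\text{ border}\},\ \mathbf 1\{x\text{ border}\}).$$

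**Lemma 2.** *There is an event $\mathcal G$, determined by $Z$ and of probability $1-o(1)$, on which $\max|Z|\le r/2$ and the following holds. Let $I$ be any window and $x$ any point near $I$. Let $\mathcal D$ be any list of at most $M$ pairs with $x_i$ near $I$ and $|y_i|\le r$. Then, for each of the three pairs,*
$$\int_I L\,\mathbf 1\{L\le\Lambda\}\,\psi\,ds\le(1+\varepsilon)\int_I\bar\psi\,ds+b.\tag{8}$$

*Proof.* The vector $Z$ has $e^{O(r)}$ standard normal coordinates, so $\max|Z|\le r/2$ with probability $1-o(1)$. On this event, $\Sigma_J\succeq\sigma^2I$ gives $|\mu|\le Mr/\sigma^2$. Hence $0\le\psi\le\Psi$ for a deterministic $\Psi=V^{o(1)}$. For the same reason, $\ln L$ and $\psi$ are $V^{o(1)}$-Lipschitz in $(y_i)$.

*Discretization.* Put $B=2\Lambda\Psi$. Round each $y_i$ to a grid of mesh $V^{-2}$, and denote the resulting functions by $L'$ and $\psi'$. On the event above,
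$$L\,\mathbf 1\{L\le\Lambda\}\,\psi\le\min\{L'\psi',B\}+1/V.$$
The points enter only through their lattice roundings. So there are $\exp(V^{o(1)})$ rounded cases in total. Fix one.

*Concentration.* Cut $I$ into cells along the integer grid. Let $X_j\in[0,B]$ be the integral of $\min\{L'\psi',B\}$ over cell $j$. By (7), $\sum_jEX_j\le\int_I\bar\psi$.

Choose a point $p_j$ in cell $j$. Then $X_j$ depends on $\tilde z$ only at sites within distance $2$ of the points $x_i-p_j$ and $x-p_j$. Join two cells if their sets of sites come within distance $r$. This graph has degree $O(M^2r^d)$, so it has a proper coloring with $\chi=V^{o(1)}$ colors. The Gaussian vectors belonging to cells of one color are mutually uncorrelated, so the corresponding $X_j$ are independent.

By convexity and $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$,
$$Ee^{\varepsilon X_j/B}\le\exp\big(\varepsilon(1+\varepsilon)EX_j/B\big).$$
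Hölder's inequality across the colors gives
$$E\exp\Big(\frac{\varepsilon}{\chi B}\sum_jX_j\Big)\le\exp\Big(\frac{\varepsilon(1+\varepsilon)}{\chi B}\int_I\bar\psi\Big).$$
By Markov's inequality, $\sum_jX_j$ exceeds $(1+\varepsilon)\int_I\bar\psi+b-1$ with probability at most
$$\exp\Big(-\frac{\varepsilon(b-1)}{\chi B}\Big)\le\exp(-V^{\gamma-o(1)}).$$
A union bound over the rounded cases proves the lemma. ∎

### B.3 Stopping the experiment

Let $L_t(s)$ be $L$ for the first $t$ target evaluations. Call $s$ *alive at time $t$*, written $s\in\mathcal A_t$, if $\mathcal G$ holds and the first $t$ evaluations satisfy four conditions:

1. Every inner observation has $|y_i|\le r$.
2. None of the points is a border point.
3. At most $M$ of the points are near the window of $s$.
4. $L_j(s)\le\Lambda$ for all $j\le t$.

For any nonnegative function $\Phi$ of $s$ and the history at time $t$, a change of measure gives
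$$E[\Phi\,\mathbf 1\{s\in\mathcal A_t\}]=\frac1V\,E_0\int_{\mathcal A_t}L_t(s)\,\Phi\,ds.\tag{9}$$

If a window $I$ meets $\mathcal A_t$, apply Lemma 2 to the evaluations near $I$, with their values clipped to $[-r,r]$. Clipping changes neither $L$ nor $\Delta$ at an alive offset. So the right side of (8) bounds $\int_{I\cap\mathcal A_t}L_t\psi\,ds$, however the procedure chose its points.

We now bound the probability that each condition is the first to fail. Ties are assigned to the lowest-numbered condition.

*Condition 1.* On $\mathcal G$, failure requires a noise value larger than $r/2$ in absolute value. This has probability at most $2Te^{-r^2/(8\sigma^2)}=o(1)$.

*Condition 2.* By (6), (8) and (9), the probability that $s\in\mathcal A_{t-1}$ and $x_t$ is a border point is at most $(2+6^d)b/V$. The sum over $t\le T$ is $o(1)$.

*Condition 3.* Along any history, at most $6^dT/M$ windows receive an $(M+1)$-th near point. Just before that happens, the integral of $L$ over the alive part of the window is at most $2(2\ell)^d+b\le3(2\ell)^d$. By (9), the total probability is
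$$O\Big(\frac{T\ell^d}{MV}\Big)=O\Big(\frac{\ln v}{r}\Big)=o(1).$$

*Condition 4.* Let $e_t$ indicate that $s\in\mathcal A_{t-1}$ and $x_t$ is not a border point. Given $s$, this sequence is predictable and nonincreasing. Put $T'=\sum_{t\le T}e_t$.

When $e_t=1$, the conditional $P_s$-mean of $\ln(L_t/L_{t-1})$ is $\Delta$. Thus (6), (8) and (9) give
$$E\ln L_{T'}\le\frac TV\big((1+\varepsilon)C(v+b)+6^db\big)\le(1+\varepsilon)\lambda\ln v+o(1).$$
Under $P_s$, the process $1/L_{t\wedge T'}$ is a martingale of mean one. The negative part of $\ln L_{T'}$ is at most $1/L_{T'}$, so it has mean at most $1$.

If Condition 4 fails first, then $L_{T'}>\Lambda$. By Markov's inequality, this has probability at most $(E\ln L_{T'}+1)/\ln\Lambda$.

Combining the four cases,
$$P(s\notin\mathcal A_T)\le(1+\varepsilon)\lambda\alpha/\theta+o(1).\tag{10}$$

### B.4 Conclusion

(i) By (9), $P(s\in\hat{\mathcal X}\cap\mathcal A_T)\le\Lambda w/V$, which tends to zero if $\theta<\beta$. Add (10), then let $\theta\uparrow\min(\alpha,\beta)$ and $\varepsilon\downarrow0$.

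For the remaining parts, add (10) and let $\theta\uparrow\alpha$ and $\varepsilon\downarrow0$.

(ii) Since $\ell=o(V^{1/d})$, the windows meeting the box have total volume at most $w+o(V)$. Also $b=o(\ell^d)$. By (8) and (9),
$$P(s\in\hat{\mathcal X}\cap\mathcal A_T)\le(1+\varepsilon)w/V+o(1).$$

(iii) Let $\mathcal E$ be an event determined by the data. Summing (8) over all windows gives
$$P(\mathcal E,\ s\in\mathcal A_T)\le(1+\varepsilon+o(1))P_0(\mathcal E).$$

(iv) A point within $\frac12$ of $s$ is a border point, so evaluating it forces $s\notin\mathcal A_T$. ∎

## Appendix C: Proof of Theorem 2

Given $\varepsilon$, choose constants $h$ and $n_0$ such that
$$2\sup_{|x|\le h}(1-k(x))+\frac{\sigma^2}{n_0}\le\min\Big\{\frac\kappa2,\ \frac{\varepsilon C\sigma^2}2\Big\}.\tag{11}$$

**Lemma 3.** *There is a constant $c_0>0$ with the following property. For fixed $s$ and $c$, test (4) rejects with probability at most $2e^{-c_0N}$ if $|c-s|\le h/2$. It accepts with probability at most $2e^{-c_0N}$ if $|c-s|>\frac12$.*

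*Proof.* The residuals $y_i-\hat z(a_i)$ form a Gaussian vector with coordinate variance
$$\sigma^2+\sigma^2/n_0+2(1-k(c-s)).$$
The matrix $(k(a_i-a_j))$ has bounded absolute row sums, because the $a_i$ are separated and $k$ decays exponentially. Hence the residual covariance has operator norm at most a constant $c_1$.

For the centered residual vector $\xi$, Lemma 1 of [19] gives
$$P\Big(\big|\|\xi\|^2-E\|\xi\|^2\big|\ge2c_1(\sqrt{Nt}+t)\Big)\le2e^{-t}.$$
So a deviation of $\kappa N/2$ has probability at most $2e^{-c_0N}$.

If $|c-s|\le h/2$, the residuals have mean zero and variance at most $\sigma^2+\kappa/2$. This proves the first claim.

If $|c-s|>\frac12$, their variance is at least $\sigma^2+2\kappa$. The peak may add a mean. By Anderson's inequality [20], shifting a centered Gaussian vector cannot increase the probability of a centered ball. This proves the second claim. ∎

Choose $\theta\in(0,1)$, to be specified below, and put $\Lambda=V^\theta$. Run Algorithm 1 with $S'$ a slab at one end of $S$, of volume $\min\{V,(1-\varepsilon)Tv/g\}$. Then
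$$\frac{\operatorname{vol}S'}V\ \to\ p:=\min\Big\{1,\frac{(1-\varepsilon)\lambda\alpha}{(1+\varepsilon)\theta}\Big\}.$$

**Cost.** We have $h^d|\Omega_h|=(1+o(1))v$. The upper bound follows from (2). For the lower bound, rounding toward the origin maps $\Omega$ into $\Omega\cap h\mathbb Z^d$, and outside a set of volume $O(\ell^{d-1})$ its fibers have volume at most $h^d$.

So Step 1 uses $O(v)$ evaluations. The number of points selected in Step 2 is binomial with mean at most $(1-\varepsilon+o(1))T$. It is at most $(1-\varepsilon/2)T$ with probability $1-o(1)$.

By Appendix A, we may analyze Steps 1–4 with the kernel $\tilde k$. Condition on $s$. With probability $1-o(1)$, no selected point lies within $\frac12$ of $s$, and only $V^{o(1)}$ selected points lie within $4\ell$ of $s$. Both facts follow from Markov's inequality.

**The list is short.** Condition also on a selection with these two properties. Call $c$ *exceptional* if
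$$|(x-s)-(x'-c)|\le r\quad\text{for some }x,x'\in J(c).$$
In that case both $x$ and $x'$ lie within $4\ell$ of $s$. Each such pair accounts for $O(r^d)$ candidates, so there are $V^{o(1)}$ exceptional candidates.

For any other $c$, the values $(y_x)_{x\in J(c)}$ are independent $\mathcal N(0,1+\sigma^2)$ variables. They are also independent of the source averages appearing in (3). Thus $EW(c)=1$, and $c$ is listed with probability at most $1/\Lambda$. There are $O(V)$ candidates, so with probability $1-o(1)$ the list has at most $V^{1-\theta+o(1)}$ entries.

**The list contains the true offset.** Let $c^*$ be the grid point nearest to $s$. It lies in $S'$ with probability $p+o(1)$. Suppose it does.

The number of selected points in $c^*+\Omega_h$ is binomial with mean $g\to\infty$. The probability that any of them is discarded is $O(g^2r^d/v)=o(1)$. Given the selection, $\ln W(c^*)$ is a sum of independent terms
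$$C+\frac{y_x^2}{2(1+\sigma^2)}-\frac{(y_x-\hat z(x-c^*))^2}{2\sigma^2}.$$
These have bounded variance, and by (11) their mean is at least $(1-\varepsilon/4)C-o(1)$. Since $(1+\varepsilon)(1-\varepsilon/4)>1$, Chebyshev's inequality gives $W(c^*)\ge\Lambda$ with probability $1-o(1)$.

**Output.** If a budget or volume limit would be exceeded, the procedure stops and returns an arbitrary unit cube. In each case below, this has probability $o(1)$.

*Bound (i) with $\beta<\alpha$.* Take $\theta>\beta$ and return the union of the listed unit cubes. Its volume is at most $V^{1-\theta+o(1)}\le w$. The success probability is at least $p-o(1)$.

*Bound (i) with $\beta\ge\alpha$.* Take $\theta>\alpha$ and verify the list. This costs at most $V^{1-\theta+o(1)}=o(T)$ evaluations.

To handle the adaptive choice of candidates, draw the test noise for every grid candidate in advance. By Lemma 3 and a union bound, neither kind of error occurs for any candidate, except with probability $O(Ve^{-c_0r})=o(1)$. The success probability is again at least $p-o(1)$.

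*Bound (ii).* Proceed as in the previous case. If no candidate is accepted, return a slab of volume $w$ at the opposite end of $S$. The success probability is at least $\min\{1,p+w/V\}-o(1)$.

In each case, taking $\varepsilon$ small and $\theta$ close to its lower limit proves the theorem. ∎

## Appendix D: Proof of Theorem 3

**Lower bound.** Let $Q_s$ be the model $P_s$ with the peak removed from the target. Subtract the known mean from the source data. Let $a_1,\dots,a_n$ be the source points and $x_1,\dots,x_T$ the target points.

Under $P_0$, the matrix $\Sigma_0$ of Appendix A is block diagonal. Under $Q_s$ it is $\Sigma_s=\Sigma_0+\Gamma$. Here $\Gamma$ has zero diagonal blocks and off-diagonal block $K_s=(k(x_t-s-a_i))_{i,t}$.

Fischer's inequality gives $\det\Sigma_s\le\det\Sigma_0$. Moreover,
$$\Sigma_s^{-1}-\Sigma_0^{-1}=-\Sigma_0^{-1}\Gamma\Sigma_0^{-1}+\Sigma_0^{-1}\Gamma\Sigma_s^{-1}\Gamma\Sigma_0^{-1},\qquad\Sigma_s^{-1}\preceq\sigma^{-2}I.$$
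Split $\Sigma_0^{-1}y$ into its source part $u$ and its target part $u'$. Then
$$\ln\frac{dP_0}{dQ_s}\le-u^\top K_su'+\frac{\|K_su'\|^2+\|K_s^\top u\|^2}{2\sigma^2}.\tag{12}$$

Put $U(\omega)=\sum_iu_ie^{\mathrm i\omega\cdot a_i}$ and $U'(\omega)=\sum_tu'_te^{\mathrm i\omega\cdot x_t}$. Under $P_0$ the target is independent of the source data. So Lemma 1(a) applies to each phase, and for every $\omega$,
$$E_0|U(\omega)|^2\le\frac n{\sigma^2},\qquad E_0\big[|U'(\omega)|^2\,\big|\,\text{seed, source data}\big]\le\frac T{\sigma^2}.$$
By Plancherel's theorem,
$$E_0\int_{\mathbb R^d}(u^\top K_su')^2\,ds=(2\pi)^{-d}\int|\hat k|^2\,E_0\big[|U|^2|U'|^2\big]\,d\omega\le\frac{nT\|k\|_2^2}{\sigma^4}.$$
In the same way, $E_0\int\|K_su'\|^2ds$ and $E_0\int\|K_s^\top u\|^2ds$ are each at most $nT\|k\|_2^2/\sigma^2$.

Set $\zeta=nT\|k\|_2^2/(\sigma^4V)$. Averaging (12) over $S$ and applying Cauchy–Schwarz gives
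$$\frac1V\int_S\mathrm{KL}(P_0\|Q_s)\,ds\le\sqrt\zeta+\zeta\le2\zeta+\tfrac14.\tag{13}$$

Let $\mathcal E$ be the event that $s\notin\hat{\mathcal X}$ and no target point lies within $\frac12$ of $s$. On $\mathcal E$ the densities of $P_s$ and $Q_s$ agree. So $\mathcal E$ has probability at most $\delta$ when $s$ is uniform and the data follow $Q_s$.

When the data follow $P_0$ independently of $s$, the event $\mathcal E$ has probability at least $1-(V/4+T)/V\ge\frac12$. By data processing, the left side of (13) is therefore at least $\frac12\ln(1/\delta)-\ln2$. Since $4e^{1/2}<7$, we obtain $\zeta\ge\frac14\ln\frac1{7\delta}$, which is (5).

**Upper bound.** Fix $h$ and $n_0$ satisfying (11) with $\varepsilon=\frac12$. Take $\Omega=[-\ell/2,\ell/2]^d$, with $\ell^d$ a small enough constant multiple of $n$ that Step 1 of Algorithm 1 uses at most $n$ evaluations.

Partition $S$ into congruent cubes of side between $\ell/8$ and $\ell/4$. Fix grid points $b_1,\dots,b_N$ at mutual distances at least $1$, with $\ell/5\le|b_i|\le\ell/4$. Such points exist for $N=O(\ln V)$ and large $V$.

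For each cube, let $o$ be the grid point nearest its center, and evaluate $f$ at $o+b_1,\dots,o+b_N$. For every grid candidate $c$ within distance $h$ of that cube, the points $a_i=o+b_i-c$ lie in $\Omega_h$. The same $N$ evaluations therefore provide test (4) for all these candidates.

Return the unit cube centered at any accepted candidate. By Lemma 3 and a union bound, the failure probability is $O(Ve^{-c_0N})$. This is at most $\delta$ for some $N=O(\ln(V/\delta))$. The number of target evaluations is
$$O(VN/\ell^d)=O\big((V/n)\ln(V/\delta)\big).\qquad∎$$
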